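\documentclass[runningheads]{llncs}

\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,booktabs}
\usepackage[hidelinks]{hyperref}

\newcommand{\W}{\mathcal{W}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathcal{P}}

\begin{document}

\title{Odds-Ratio Imprecision Stabilises Iterative Plurality Voting with Three Candidates but Not with Four}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Imprecision Stabilises Three Candidates but Not Four}
\institute{}
\maketitle

\begin{abstract}
Iterative plurality voting converges when voters describe an uncertain poll by a suitable set of scores. We ask what happens when the poll error is probabilistic, and $n$ voters with cardinal utilities consider all probabilities within an odds ratio $K$ of a reference one. Without imprecision ($K=1$), every i.i.d.\ error with a positive log-concave density admits electorates with no pure equilibrium, already with three candidates. With three candidates, pessimistic voters who never move to their worst candidate always converge once $K\ge 2e^{2/\sigma}$ under logit errors of scale $\sigma$. Any $K>2$ suffices for Gaussian errors much wider than $\sqrt n$, and a polynomial $K$ suffices for large multinomial polls. With four or more candidates, no $K$ suffices in any of these models. When polls are accurate enough relative to $K$, some electorate can start from truthful votes and elect four candidates in turn forever, each move being the unique best response for every probability in the set. Under logit errors there are even profiles from which no sequence of undominated moves reaches an equilibrium.
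\end{abstract}

\section{Introduction}

Strategic voters react to polls, and their reactions change the next poll. The first question of iterative voting is whether this process stops. Under Plurality it does when voters know the scores and make direct replies~\cite{mprj}. It also does when they avoid ballots that are dominated on a set of possible scores~\cite{mlr}, provided the set comes from a candidate-wise distance~\cite{meir15}, and this extends to nested families of such sets~\cite{lev}.

Poll errors are more commonly described by probabilities, as in the theory of Myerson and Weber~\cite{mw}. Here less is known. Fey~\cite{fey} studies the stability of equilibria, and Vasselai~\cite{vasselai} proves that simultaneous best responses converge in asymptotically large electorates. With vanishing trembles, equilibria may fail to exist~\cite{trembling} and simultaneous updates may cycle~\cite{weigel}.

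Surugue and Destercke~\cite{sd} recently placed both traditions in one framework, in which a voter holds a convex set of probabilities. They give convergence results for cautious voters with certain belief functions, and a cycle for one uniform probability. They suggest that the cycle is due to optimism rather than to probability itself. Their framework makes it possible to ask a quantitative question: \emph{how much imprecision must be added to a probabilistic model of polls for cautious voters to converge?}

We measure imprecision by an odds ratio $K$ and allow arbitrary cardinal utilities. Sections~\ref{sec:model} and~\ref{sec:decision} set up the model. Our contributions are as follows.
\begin{itemize}
\item Some imprecision is needed. For every i.i.d.\ additive error with a positive log-concave density, and three or more candidates, some electorates of expected utility maximisers have no pure equilibrium (Section~\ref{sec:precise}).
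\item With three candidates, moderate imprecision is enough. Under a regularity condition on the poll model, pessimistic voters who never move to their worst candidate converge from every profile and in every order. The sufficient value of $K$ tends to $2$ for wide logit and Gaussian errors (Section~\ref{sec:three}).
\item With four or more candidates, no value of $K$ is enough. Our main theorem gives one explicit cycle for all probability sets that satisfy two inequalities on pivot probabilities. It covers accurate logit, Gaussian and multinomial polls, with $K$ up to exponential in their accuracy, and all four decision criteria of~\cite{sd}. In these models four candidates take turns winning by more than $20\%$ of the electorate (Section~\ref{sec:four}).
\item For logit errors, four or more candidates and any $K$, the order of play cannot repair this. From some profiles, no sequence of undominated moves reaches an equilibrium (Section~\ref{sec:trap}).
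\end{itemize}
In all negative results, the utilities are chosen after the poll model and $K$.

\section{Uncertainty Model on Polls}\label{sec:model}

\subsection{Plurality Elections}

There are $n$ voters and a set $M$ of $m\ge3$ candidates. Each voter has a utility function $u:M\to\mathbb R$ and votes for one candidate. A ballot profile gives a score vector $s$, which is published as a poll. A \emph{leader} is a candidate of maximum score. For $S\in\mathbb R^M$, the winner $\W(S)$ is the candidate with the largest coordinate, with lexicographic tie-breaking. We write $e_x$ for the unit vector of $x$. A voter whose ballot is $x$ sees the score $t=s-e_x$ of the others.

\subsection{Representing Imprecise Poll Errors}

A voter does not take the poll at face value. At each profile she holds a \emph{credal set} $\PP$, that is, a convex set of probabilities for the actual score $S$ of the other voters. We use three standard reference probabilities, each with an \emph{accuracy}~$\nu$.
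\begin{itemize}
\item \textbf{Logit:} $S=t+\sigma\xi$, where the $\xi_x$ are independent standard Gumbel variables. Here $\nu=n/\sigma$.
\item \textbf{Gaussian:} $S=t+\sigma\xi$, where the $\xi_x$ are independent standard normal variables. Here $\nu=n^2/\sigma^2$.
\item \textbf{Multinomial:} $S$ counts $n-1$ independent ballots, each equal to $x$ with probability $\tau_x=(s_x+1)/(n+m)$. Here $\nu=n$.
\end{itemize}
For a reference $P$ and $K\ge1$, the \emph{constant odds-ratio set}~\cite{dh,walley} is
\[
\PP^K(P)=\{Q:\ dQ\propto f\,dP\text{ for some }f\text{ with }1\le f\le K\}.
\]
It describes a voter who trusts the odds between any two events only up to a factor $K$.

\subsection{Relations to Existing Models}

For $K=1$ we have a single probability, as in~\cite{mw}. As $K\to\infty$, only the null sets of $P$ continue to matter, as in set-based models~\cite{mlr}. The family therefore joins the two ends of the hierarchy of~\cite{sd}. Unlike neighbourhoods of bounded radius, our references give every candidate some chance of winning.

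\section{Single-step Decisions}\label{sec:decision}

\subsection{The Decision Rules}

The utility of moving from ballot $x$ to ballot $y$ is the random variable
\[
\Delta=u(\W(S+e_y))-u(\W(S+e_x)).
\]
Let $\underline\E$ and $\overline\E$ denote the infimum and supremum of expectations over $\PP$. A \emph{pessimistic} voter~\cite{sd} accepts the move if $\underline\E\Delta\ge0$ and $\overline\E\Delta>0$; this is Bewley's principle of inertia~\cite{bewley}.

Under $\PP^K(P)$, call $\E_P\Delta^+$ the \emph{gain} and $\E_P\Delta^-$ the \emph{loss} of the move. The sign of $\underline\E\Delta$ is found by putting weight $K$ on $\{\Delta<0\}$ and weight $1$ elsewhere. Hence
\begin{equation}\label{eq:K}
\text{gain}>K\cdot\text{loss}\ \Longrightarrow\ \text{accepted}\ \Longrightarrow\ \text{gain}\ge K\cdot\text{loss}.
\end{equation}
Thus $K$ can also be read as a coefficient of loss aversion.

\begin{example}\label{ex:three}
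Let $m=3$ and $(u(a),u(b),u(c))=(1,v,0)$ with $0\le v\le1$. A move from $a$ to $b$ can change the winner from $a$ to $b$, from $a$ to $c$, or from $c$ to $b$. Write $r_{ab},r_{ac},r_{cb}$ for the probabilities of these events under $P$. The gain is $v\,r_{cb}$ and the loss is $(1-v)r_{ab}+r_{ac}$. For a move from $b$ to $a$, the two expressions are exchanged. If $v=0.8$ and $r_{ab}:r_{ac}:r_{cb}=2:1:3$, the voter leaves $a$ when $K=1$ and stays when $K=2$.
\end{example}

We say that $y$ \emph{beats} $x$ if $\underline\E\Delta>0$, and that a ballot is \emph{dominant} if it beats all others. A dominant ballot is the unique best response for every probability in $\PP$. The pessimistic, pignistic, mixed and Hurwicz criteria of~\cite{sd} all accept a move to it and reject every move away from it, because each relies on values between $\underline\E\Delta$ and $\overline\E\Delta$.

\subsection{Pivot Probabilities}

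For a probability $P$ and $x\ne y$, let
\[
q(x,y)=P\big(\W(S)=y,\ \W(S+e_x)=x\big).
\]
A vote for $x$ either elects $x$ or changes nothing. Its expected advantage over abstention is therefore
\[
G_x=\sum_{y\ne x}q(x,y)\,(u(x)-u(y)).
\]
Given a leader $\ell$ of the poll and $x,y\ne\ell$, put
\[
q_x=\min\{q(x,\ell),q(\ell,x)\},\qquad V_y=\sum_{z\ne y}\big(q(y,z)+q(z,y)\big).
\]
Fix an integer $L\ge0$ and consider the profiles in which all scores are at least $L$. The credal sets are \emph{positive} if, at each such profile, every $q(x,y)$ is bounded away from zero on every voter's set. We then define
\[
\omega(g)=\sup\{V_y/q_x:\ s_y-s_x\le g\}.
\]
The supremum is over these profiles, all voters, all probabilities in their sets, all leaders $\ell$ and all $x,y\ne\ell$, with $x=y$ allowed. The function $\omega$ is finite and nondecreasing, and $\omega(0)\ge2$. It bounds how much more relevant a challenger can look for being $g$ votes ahead of another. For informative polls, it is small when $g$ is very negative.

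\begin{lemma}\label{lem:decisive}
Assume that the credal sets are positive. Fix a profile as above, a leader $\ell$ and a voter, and let $\kappa_y=|u(y)-u(\ell)|$. Suppose that $x\ne\ell$ is \emph{decisive}, meaning that
\[
\kappa_x>2\sum_{y\ne x,\ell}\kappa_y\,\omega(s_y-s_x).
\]
If $u(x)>u(\ell)$, then $x$ is dominant. If $u(x)<u(\ell)$, then $\ell$ beats $x$ and every $z\ne\ell$ with $\omega(s_z-s_x)\le\frac12$.
\end{lemma}

\begin{proof}
Normalise $u(\ell)=0$. Each $G_z$ is linear in $u$. When $u$ is the indicator of $y$, we have $G_y=\sum_zq(y,z)$ and $G_z=-q(z,y)$ for $z\ne y$, so any two ballots differ by at most $V_y$. The coordinates $y\ne x,\ell$ thus contribute at most
\[
q_x\sum_{y\ne x,\ell}\kappa_y\,\omega(s_y-s_x)<\tfrac12\kappa_xq_x
\]
in absolute value to any difference $G_z-G_{z'}$.

If $u(x)>0$, coordinate $x$ contributes at least $\kappa_xq_x$ to $G_x-G_z$. If $u(x)<0$, it contributes at least $\kappa_xq_x$ to $G_\ell-G_x$, and it contributes $\kappa_x(q(\ell,x)-q(z,x))\ge\kappa_x(q_x-V_z)\ge\frac12\kappa_xq_x$ to $G_\ell-G_z$. In each case the total is at least a fixed positive multiple of $q_x$, so its infimum over the credal set is positive.\qed
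\end{proof}

\section{Multi-step Dynamics}\label{sec:multi}

\begin{definition}
An \emph{equilibrium} is a ballot profile at which no voter accepts any move.
\end{definition}
Voters move one at a time unless we say otherwise.

\subsection{The Case of a Precise Probability}\label{sec:precise}

The probabilistic counterexample of~\cite{sd} is a cycle for one distribution on nine score vectors, and that of~\cite{trembling} concerns vanishing trembles. We first show that equilibria disappear throughout a large class of error laws.

\begin{theorem}\label{thm:precise}
Let $m\ge3$ and $S=t+\xi$, where the $\xi_x$ are i.i.d.\ with a positive log-concave density on $\mathbb R$. For every large enough $n$, some electorate of $n$ expected utility maximisers has no equilibrium.
\end{theorem}

\begin{proof}
Call a voter \emph{loyal} to $x$ if her utility is the indicator of $x$; then $x$ is always dominant for her. Take $k$ voters loyal to $a$, $k$ loyal to $b$, and at most one loyal to $c$ to adjust the parity of $n$. Add voter~1 with $u(a)=1$ and $u(b)=1+\varepsilon$, and voter~2 with $u(c)=1$ and $u(a)=v\in(0,1)$. Their other utilities are zero. A worst candidate is never a best response, so in equilibrium their ballots would form a pair $(x,y)\in\{a,b\}\times\{a,c\}$. Let $\pi^{xy}_z$ be the probability that $z$ then wins.

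The distribution function $\Psi$ of the error is log-concave, so $\Psi(r-2)\Psi(r)\le\Psi(r-1)^2$. The inequality is strict on some interval, since $\ln\Psi$ is strictly increasing and bounded above. The two sides are, up to a shift, the distribution functions of the larger of the scores of $a$ and $b$ under $(a,a)$ and $(b,a)$. Hence
\begin{equation}\label{eq:pool}
\pi_z^{aa}<\pi_z^{ba}\qquad\text{for all }z\notin\{a,b\}.
\end{equation}
For small $\varepsilon>0$, voter~1 therefore prefers ballot $a$ when $y=a$. When $y=c$, she prefers $b$ by symmetry.

Voter~2 prefers $a$ to $c$ exactly when $v\alpha_x>\gamma_x$, where
\[
\alpha_x=\pi_a^{xa}-\pi_a^{xc}>0,\qquad \gamma_x=\pi_c^{xc}-\pi_c^{xa}>0.
\]
Since $\pi_c^{ac}=\pi_c^{bc}$, \eqref{eq:pool} gives $\gamma_a>\gamma_b$. Let $U=\xi_b-\xi_a$. As $k\to\infty$, we have $\gamma_x\to0$, $\alpha_a\to P(1<U<2)$ and $\alpha_b\to P(-1<U<0)$. The density of $U$ is even and log-concave, and it has a strict maximum at $0$ by the Cauchy--Schwarz inequality. So $\alpha_a<\alpha_b$ for large $k$, and we can choose $v$ with $\gamma_b/\alpha_b<v<\gamma_a/\alpha_a<1$. Each step of
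\[
(a,a)\to(a,c)\to(b,c)\to(b,a)\to(a,a)
\]
is then a strict improvement for the voter who moves.\qed
\end{proof}

\subsection{The Case of Three Candidates}\label{sec:three}

With three candidates, a close race can be named after the candidate it leaves out. In the next definition, $z_x(s)$ approximates the relative likelihood of the race without $x$. We write $R(s)$ for the largest of the three numbers $z_x(s)$ divided by the middle one. It measures how far the last candidate is from contention.

\begin{definition}\label{def:regular}
A reference model with $m=3$ is \emph{$C$-regular} if there are positive numbers $z_x(s)$ with the following properties.
\begin{enumerate}
\item[(i)] If $s_x\ge s_y$, then $z_x(s)\le z_y(s)$.
\item[(ii)] $R$ does not increase when one vote is transferred to the last candidate, or from the second to the first, provided the same weak ranking holds before and after the transfer.
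\item[(iii)] For every labelling $a,b,c$ of the candidates and every voter whose ballot is $a$ or $b$, the ratios $r_{ab}/(2z_c)$, $r_{ac}/z_b$ and $r_{cb}/z_a$ are within a factor $C$ of one another.
\end{enumerate}
\end{definition}
The factor $2$ appears because a move between $a$ and $b$ changes their gap by two votes.

\begin{proposition}\label{prop:regular}
The logit model is $e^{2/\sigma}$-regular for all $n$. For $\sigma\ge1$, the Gaussian model is $\exp(O(1/\sigma+n/\sigma^2))$-regular. For large $n$, the multinomial model is $n^{O(1)}$-regular.
\end{proposition}
The proof is in the appendix.

\begin{theorem}\label{thm:three}
Let $m=3$, let the common reference model $P$ be $C$-regular, and let $K\ge2C$. Suppose that voters are pessimistic, that their credal sets contain $\PP^K(P)$, and that they never move to a least preferred candidate. Then for all utilities, all initial profiles and all orders of play, the dynamics reaches an equilibrium in finitely many moves.
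\end{theorem}

\begin{proof}
For every $S$, voting for a favourite is at least as good as voting for a worst candidate. So a profile with no permitted move is an equilibrium, and it suffices to exclude cycles.

Suppose there is a cycle. A voter who moves in it has, after normalisation, utilities $(1,v,0)$ with $0<v\le1$ for her own labelling $a,b,c$. She alternates between \emph{desertions} $a\to b$ and \emph{returns} $b\to a$. Put
\[
\rho(s)=\frac{v\,z_a(s)}{z_b(s)+2(1-v)z_c(s)},
\]
where $s$ is the score before her move. By Example~\ref{ex:three}, \eqref{eq:K} and (iii), a desertion requires $\rho\ge2$ and a return requires $\rho\le\frac12$. In particular, a desertion has $z_a>z_b$, and so $s_a<s_b$ by (i).

Call the voter \emph{firm} if $v\le\frac34$, and \emph{flexible} otherwise. A firm desertion also has $z_a>z_c$, so $a$ is strictly last in $s$. At a flexible return, $a$ is not even weakly last in $s$, since that would give $\rho\ge v/(3-2v)>\frac12$.

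\smallskip\noindent\emph{Step 1: the minimum score.}
Call a candidate \emph{isolated} if it is the unique minimiser of the mover's vector $t$. A move from $x$ to $y$ changes the minimum score by
\[
\mathbf 1[y\text{ is isolated}]-\mathbf 1[x\text{ is isolated}].
\]
A firm desertion changes it by $-1$, and a firm return by at most $1$. The target of a flexible move is never isolated, so such a move changes it by at most $0$. Each voter deserts as often as she returns, and the total change is zero. Consequently:
\begin{itemize}
\item at every firm return, $a$ is isolated;
\item at every flexible move, neither $a$ nor $b$ is isolated.
\end{itemize}
So a firm return is a transfer to the last candidate. A flexible desertion has $s_c<s_a<s_b$, and is a transfer from the second to the first. Both preserve a weak ranking.

\smallskip\noindent\emph{Step 2: the minimum of $R$.}
Let $R^*$ be the minimum of $R$ on the cycle, and consider a move from a score $s$ with $R(s)=R^*$.

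This move is not a firm desertion. Indeed, let $\mu=\min\{1,2-2v\}$, and note that $3-2v\le3\mu$ for $v\le\frac34$. Whenever $a$ is last, $R=z_a/\max\{z_b,z_c\}$, and hence
\[
\frac{vR}{3\mu}\le\rho\le\frac{vR}{\mu}.
\]
A desertion at $s$ would give $R^*\ge2\mu/v$. The same voter returns at some $s'$, where $a$ is last by Step~1. Then $R(s')\le3\mu/(2v)<R^*$, a contradiction.

Suppose next that the move is a flexible return. The same voter deserts at some $s'$ with $s'_c<s'_a<s'_b$. There $R(s')=z_c/z_a$, so $\rho(s')\ge2$ implies $2(1-v)R^*\le v/2$. If $s_b\ge s_a$, then $s_c<s_a\le s_b$, because $a$ is not last. This would give
\[
\rho(s)\ge\frac{v}{1+2(1-v)R^*}\ge\frac{v}{1+v/2}>\frac12,
\]
which forbids the return. Hence $s_b<s_a$. Since $b$ is not isolated, $s_c<s_b<s_a$, and the move is a transfer from the second to the first.

By (ii), every move from a score with $R=R^*$ thus leads to another such score, so $R=R^*$ on the whole cycle. The cycle then contains no firm desertion, and therefore no firm return. Every move is a transfer from the second candidate to the first. Each of these strictly increases $\sum_xs_x^2$, which is impossible in a cycle.\qed
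\end{proof}

Examining an extreme point of a cycle is the method of Meir~\cite{meir15}. Here it becomes usable only after the counting argument of Step~1.

\begin{remark}
For logit errors with large $\sigma$, and Gaussian errors with large $\sigma/\sqrt n$, any fixed $K>2$ suffices. For comparison, Tversky and Kahneman~\cite{tk} estimate loss aversion at $2.25$. The proof also covers voters who use the $\pm1$ move utilities of~\cite{sd}. They have $\rho=z_a/(z_b+2z_c)$ and are treated as firm voters, with $R/3\le\rho\le R$ when $a$ is last.
\end{remark}

\subsection{The Case of Four or More Candidates}\label{sec:four}

We now turn to the main result. It holds for general credal sets, which may differ between voters. Besides single moves, we consider the \emph{simultaneous dynamics}: in each round, every voter casts some ballot that no other ballot beats, given the last poll.

\begin{theorem}\label{thm:four}
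Let $m\ge4$ and $n=mL+4F+10d$, with integers $L\ge0$, $d\ge1$ and $F\ge2d$. Suppose that the credal sets are positive and that
\begin{equation}\label{eq:graded}
8m^2\,\omega(0)\,\omega(-d)<1,\qquad 32m^3\,\omega(3d)^2\,\omega(-F)<1.
\end{equation}
Then there are utilities without ties such that, from the truthful profile:
\begin{enumerate}
\item[(a)] there is an infinite sequence of single moves, each to a dominant ballot;
\item[(b)] the simultaneous dynamics never settles, however the unbeaten ballots are chosen.
\end{enumerate}
In both cases, each of four candidates infinitely often wins by more than $F$ votes, and infinitely often falls to $L$ votes.
\end{theorem}

The first inequality says that a small gap $d$ is informative. The second says that a large gap $F$ is much more informative than a small one. Standard models satisfy both with exponential room to spare, as we prove in the appendix.

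\begin{proposition}\label{prop:graded}
Fix $m\ge4$ and one of the logit, Gaussian and multinomial families. There are $c,\nu_0>0$ and an integer $n_0$ with the following property. If $n$ is a multiple of $n_0$, $\nu\ge\nu_0$ and $1\le K\le e^{c\nu}$, then the sets $\PP^K(P)$ satisfy the hypotheses of Theorem~\ref{thm:four} with $L=n/(10m)$ and $F\ge n/5$.
\end{proposition}

The cycle works as follows. Voters who care little about the race at the top revive a candidate from the bottom. A small group pushes this newcomer past the runner-up. The runner-up then collapses, its supporters elect the newcomer, and its collapse releases the next revival.

\begin{proof}[of Theorem~\ref{thm:four}]
Name four candidates $0,1,2,3$, with indices modulo $4$, and call the others \emph{extra}. Let $A=4m\,\omega(0)$ and $B=4m\,\omega(3d)$. Then $B\ge A\ge32$, and~\eqref{eq:graded} becomes
\begin{equation}\label{eq:AB}
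2mA\,\omega(-d)<1,\qquad 2mB^2\,\omega(-F)<1.
\end{equation}
Every candidate has $L$ loyal voters, who never move. From now on we omit their votes from all scores. For each $k$ we add two groups, which give utility $0$ to the extra candidates:
\[
\begin{array}{c@{\quad}c@{\qquad}c@{\quad}c@{\quad}c@{\quad}c}
\toprule
\text{group}&\text{size}&u(k)&u(k+1)&u(k+2)&u(k+3)\\
\midrule
X_k&F_k&A&0&1&1\\
Y_k&2d&B^2&0&1&B\\
\bottomrule
\end{array}
\]
Here $F_0=F_3=F+d$ and $F_1=F_2=F$. Put $E=F_0+F_2=F_1+F_3=2F+d$.

\smallskip\noindent\emph{Dominant ballots.}
The extra candidates will always have score $0$. Lemma~\ref{lem:decisive} then gives four rules.
\begin{description}
\item[(D1)] Suppose that two \emph{front-runners} are each at least $d$ ahead of all other candidates. The preferred front-runner is dominant for every $X$-voter who is not indifferent between them. The same holds for a $Y$-voter if her favourite is a front-runner, or if both are at least $F$ ahead.
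\item[(D2)] If $k+2$ or $k+3$ leads and $s_k\ge s_{k+1}$, then $k$ is dominant for $X_k$.
\item[(D3)] If $\ell\ne k$ leads and no candidate except $\ell$ is more than $3d$ ahead of $k$, then $k$ is dominant for $Y_k$.
\item[(D4)] If $0$ leads, $s_3\le s_1+3d$ and $s_2\le s_1-F$, then $1$ is dominant for $Y_2$. The same holds after shifting all indices.
\end{description}
For (D1), let $\ell$ be the higher front-runner and $x$ the other. In the three cases, the pair $(\kappa_x,\max_y\kappa_y)$ satisfies respectively $(\ge1,\le A)$, $(\ge B^2/2,\le B^2)$ and $(\ge1,\le B^2)$. By~\eqref{eq:AB}, $x$ is decisive and $\omega(-d)\le\frac12$.

For (D2), $\kappa_k=A-1$. Every other nonzero $\kappa_y$ equals $1$ and has $s_y\le s_k$, and $2m\,\omega(0)=A/2<A-1$.

For (D3), $\kappa_k\ge B^2-B$ and every other $\kappa_y$ is at most $B$, while $2mB\,\omega(3d)=B^2/2$.

For (D4), $\kappa_1=B-1$, $\kappa_2<B^2$ and every other $\kappa_y$ is at most $1$, while $2B^2\omega(-F)+2m\,\omega(3d)<1+B/2<B-1$.

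\smallskip\noindent\emph{Single moves.}
Consider the following profiles.
\[
\begin{array}{c@{\quad}cccc@{\quad}cccc@{\qquad}c@{\quad}c@{\quad}c@{\quad}c}
\toprule
&X_0&X_1&X_2&X_3&Y_0&Y_1&Y_2&Y_3&s_0&s_1&s_2&s_3\\
\midrule
\mathrm{I}&0&1&0&3&0&0&0&3&E+6d&F_1&0&F_3+2d\\
\mathrm{II}&0&1&0&3&0&1&1&3&E+2d&F_1+4d&0&F_3+2d\\
\mathrm{III}&0&1&0&1&0&1&1&3&E+2d&E+4d&0&2d\\
\mathrm{IV}&0&1&0&1&0&1&1&1&E+2d&E+6d&0&0\\
\mathrm{V}&0&1&2&1&0&1&1&1&F_0+2d&E+6d&F_2&0\\
\bottomrule
\end{array}
\]
We pass from each row to the next one voter at a time. The stated conditions hold throughout each passage.
\begin{itemize}
\item From I to II, candidate $0$ leads, $|s_1-s_3|\le3d$ and $s_2\le s_1-F$. Groups $Y_1$ and $Y_2$ move to $1$ by (D3) and (D4).
\item From II to III, the front-runners are $0$ and $1$. Group $X_3$ moves to $1$ by (D1).
\item From III to IV, the front-runners are at least $F$ ahead. Group $Y_3$ moves to $1$ by (D1).
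\item From IV to V, candidate $1$ leads and $s_3=0$. Group $X_2$ moves to $2$ by (D2).
\end{itemize}
Profile V is profile I with every index increased by one. About the sizes we used only $F\le F_k\le F+d$ and $F_0+F_2=F_1+F_3=E$, which are invariant under this shift. The passage can therefore be repeated forever. In I, candidate $0$ wins by at least $F+4d$, and candidate $2$ has only its loyal voters.

It remains to enter the cycle. The truthful scores are $(F+3d,F+2d,F+2d,F+3d)$, with front-runners $0$ and $3$. Group $X_2$ moves to $0$ by (D1). This gives a profile O with scores $(E+2d,F+2d,2d,F+3d)$. Group $Y_2$ then moves to $1$ by (D4), and we reach II. This proves (a).

\smallskip\noindent\emph{Simultaneous moves.}
At the truthful profile, at O and at I, the front-runners are $0$ and $3$. Rule (D1) sends $X_0,Y_0,X_2$ to $0$ and $X_3,Y_3$ to $3$. Rules (D2) and (D3) send $X_1$ and $Y_1$ to $1$. Group $Y_2$ votes for $2$ at the truthful profile by (D3), and for $1$ at O and I by (D4). So the truthful profile is followed by O, and both O and I are followed by II.

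At II, rule (D1) applies to $X_0,X_1,X_3,Y_0,Y_1$, rule (D4) to $Y_2$ and rule (D3) to $Y_3$. They give the ballots of row III. For $X_2$, both front-runners have $\kappa=0$, we have $\kappa_3=1$, and all remaining candidates trail $3$ by at least $d$. So $3$ is decisive, and the leader beats every ballot outside $\{0,1\}$. We reach III, except that $X_2$ may be split between $0$ and $1$.

Whatever the split, $0$ and $1$ are now at least $F$ ahead of the others. Rule (D1) applies to every group except $X_2$, and the preceding argument again keeps $X_2$ in $\{0,1\}$. We reach IV, up to such a split. There (D2) sends $X_2$ to $2$, and (D1) keeps the other groups in place. We reach exactly V, which proves (b).

Finally, we have used finitely many strict inequalities on lower expectations, and these are continuous in the utilities. A small perturbation removes all ties and preserves both (a) and (b).\qed
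\end{proof}

Robust cycles of simultaneous heuristics were studied by Kloeckner~\cite{kloeckner}, with examples under Approval voting. Weigel et al.~\cite{weigel} obtain simultaneous Plurality cycles with changing winners, and prove a version of (D1) for vanishing trembles. From a truthful start, their cycles require the second and third candidates to be within three votes. In Proposition~\ref{prop:graded} this gap is a constant fraction of the electorate, and the cycle needs no simultaneity. Our multinomial utilities depend on $n$, so they do not conflict with large-electorate convergence~\cite{vasselai} for fixed utilities. They show that no size is large enough for all utilities at once.

\subsection{Unreachable Equilibria}\label{sec:trap}

Theorem~\ref{thm:four} leaves open whether a well-chosen order of play always leads to an equilibrium. We rule this out for logit errors. Following~\cite{meir15}, call an accepted move \emph{undominated} if the voter would accept no further move from her new ballot. For fixed $t$, pessimistic preference is a strict partial order, so a voter with an accepted move always has an undominated one.

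\begin{theorem}\label{thm:trap}
Let $m\ge4$, $\sigma>0$ and $K\ge1$, and let voters be pessimistic with the sets $\PP^K(P)$ of the logit model. There are an electorate and a profile from which no sequence of undominated moves reaches an equilibrium.
\end{theorem}

\begin{proof}
We arrange three candidates so that each suppresses another, as in the oscillator of~\cite{repressilator}. Let $\lambda=e^{1/\sigma}$ and $h=\lceil\sigma\ln K\rceil+1$. Take candidates $0,1,2$, with indices modulo $3$, and a candidate $\ell$ with a very large number of loyal voters.

A voter of type $(k,\theta)$ has $u(k)=1$, $u(k+1)=-(\lambda+1)\lambda^{\theta-1/2}$, and utility $0$ elsewhere. For each $k$, take $h$ \emph{eager} voters with $\theta=-10h$, $11h$ \emph{core} voters with $\theta=0$, and $h$ \emph{reluctant} voters with $\theta=10h$. Initially the voters with $k=0$ vote for $0$, and everybody else votes for $\ell$.

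\smallskip\noindent\emph{The possible moves.}
Put $w_x=\lambda^{t_x}$, and let the number of loyal voters tend to infinity. By~\eqref{eq:logit} in the appendix, a move causes a change of winner not involving $\ell$ with probability $O(w_\ell^{-2})$. For a voter of type $(k,\theta)$, a move from $z\notin\{k,\ell\}$ to $k$ thus has gain of order $w_\ell^{-1}$ and loss $O(w_\ell^{-2})$. Her undominated moves therefore go only to $k$ or $\ell$.

Her move from $k$ to $\ell$ replaces the winner $k+1$ by $\ell$ with probability $\sim(1-\lambda^{-1})w_{k+1}/w_\ell$. It replaces $k$ by $\ell$ with probability $\sim(\lambda-\lambda^{-1})w_k/w_\ell$. Its ratio of gain to loss tends to $\lambda^{\theta-1/2-(t_k-t_{k+1})}$, and the reverse move has the inverse ratio. Fix enough loyal voters that all these ratios differ from their limits by a factor less than $\lambda^{1/2}$. Writing $\delta_k=s_k-s_{k+1}$, we obtain from~\eqref{eq:K}:
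\begin{itemize}
\item she accepts $\ell\to k$ only if $\delta_k\ge\theta$, and always if $\delta_k\ge\theta+h$;
\item she accepts $k\to\ell$ only if $\delta_k\le\theta$, and always if $\delta_k\le\theta-h$.
\end{itemize}

\noindent\emph{An invariant.}
Let $D=\max_ks_k-\min_ks_k$ over $k\in\{0,1,2\}$. Initially $D=13h$, and each move changes $D$ by at most one. A core voter joins $k$ only if $s_k\ge s_{k+1}$, and leaves only if $s_k\le s_{k+1}$, so she never decreases $D$. During a period with $D<10h$, eager voters cannot leave their favourite and reluctant voters cannot join it. These $6h$ voters then move at most once each. Hence $D\ge4h-1>2h$ at all times.

\smallskip\noindent\emph{No reachable profile is an equilibrium.}
Suppose that one is. The gaps $\delta_k$ sum to zero and their largest absolute value is $D>2h$. So there are $i,j$ with $\delta_i<-h$ and $\delta_j>h$, which forces $s_i\le h$ and $s_j\ge12h$. Let $k$ be the third index.

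If $i=j+1$, then $\delta_j\ge11h$, so $s_j=13h$ and $\delta_k=s_k-s_j\le0$. The reluctant voters of $k$ must be at $\ell$, so $\delta_k\le-h$. Then its core voters are at $\ell$ too, and $s_k\le h$. This gives $\delta_i=s_i-s_k\ge-h$, a contradiction.

If $j=i+1$, then $\delta_i\le-11h$, so $s_i=0$ and $\delta_k=s_k\ge0$. The eager voters of $k$ must be at $k$, so $\delta_k\ge h$. Then its core voters are at $k$ too, and $s_k\ge12h$. This gives $\delta_j=s_j-s_k\le h$, again a contradiction.\qed
\end{proof}

\section{Conclusion and Future Works}

For logit errors of any fixed scale, our results form a single picture. Precise beliefs may leave no equilibrium. With three candidates, pessimistic voters who avoid their worst candidate converge as soon as $K\ge2e^{2/\sigma}$. With four, no $K$ guarantees even that undominated moves can reach an equilibrium. The suggestion of~\cite{sd} that caution is what brings convergence is thus confirmed in this setting for three candidates. With cardinal utilities, it fails beyond three.

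Several questions remain. We do not know the smallest sufficient $K$ for three candidates. Our four-candidate electorates have utility differences of very unequal sizes, and the ratios grow with $K$. We have not settled the case of bounded ratios, or of the $\pm1$ utilities of~\cite{sd}, for $m\ge4$. It would also be useful to extend Theorem~\ref{thm:trap} to other errors and to truthful starts, and to learn how often such cycles occur in random electorates.

\clearpage
\appendix
\begin{center}\LARGE\textbf{Technical Appendix}\end{center}

\section{Estimates of Pivot Probabilities}

\paragraph{Logit model.}
Let $\lambda=e^{1/\sigma}$, $w_x=\lambda^{t_x}$ and $Z=\sum_xw_x$. Write $Z_x$ and $Z_{xy}$ for this sum at $t+e_x$ and at $t+e_x+e_y$. The logit formula gives the winning probabilities, and with them the pivot probabilities:
\begin{equation}\label{eq:logit}
\pi_y(t)=\frac{w_y}{Z},\qquad q(x,y)=\pi_y(t)-\pi_y(t+e_x)=\frac{(\lambda-1)w_xw_y}{Z\,Z_x}.
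\end{equation}
For distinct $a,b,c$, candidate $c$ wins at both $S+e_a$ and $S+e_b$ exactly when it wins at $S+e_a+e_b$. So a move from $a$ to $b$ changes the winner from $a$ to $c$ with probability $\pi_c(t+e_b)-\pi_c(t+e_a+e_b)$, and from $c$ to $b$ with probability $\pi_c(t+e_a)-\pi_c(t+e_a+e_b)$. The total probability that it unseats $a$ is $\pi_a(t+e_a)-\pi_a(t+e_b)$.

\paragraph{Gaussian and multinomial models.}
We compare pivot events by their exponential rates, as in Myerson's analysis of large Poisson games~\cite{poisson}. Let $H(\eta,\tau)=\frac12\|\eta-\tau\|^2$ with $\eta\in\mathbb R^M$ in the Gaussian case. Let $H(\eta,\tau)=\sum_x\eta_x\ln(\eta_x/\tau_x)$ with $\eta$ in the simplex in the multinomial case. Put
\[
I_{xy}(\tau)=\min\{H(\eta,\tau):\ \eta_x=\eta_y=\textstyle\max_z\eta_z\}.
\]
Below, $n^{O(1)}$ denotes a factor between $n^{-k}$ and $n^k$, where $k$ depends only on $m$.

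In the multinomial model, Stirling's formula gives
\[
P(S)=n^{O(1)}e^{-(n-1)H(S/(n-1),\tau)}.
\]
Since $\tau_x\ge1/(n+m)$, a bounded change of $S$ changes the exponent by $O(\ln n)$. The event defining $q(x,y)$ lies within bounded distance of the face $\{S_x=S_y=\max_zS_z\}$. It contains every score vector with the appropriate value of $S_x-S_y$ whose other coordinates are at least $3$ lower. For large $n$, it thus comes within bounded distance of every point of the face. As there are polynomially many score vectors,
\begin{equation}\label{eq:mult}
q(x,y)=n^{O(1)}e^{-(n-1)I_{xy}(\tau)}
\end{equation}
uniformly in $s$. The same argument gives the same estimate for $r_{ab}$, $r_{ac}$ and $r_{cb}$.

In the Gaussian model, $S/n$ has density $(\nu/2\pi)^{m/2}e^{-\nu H(\eta,t/n)}$. Up to a null set, the event defining $q(x,y)$ is the slab $\{\eta_y=\max_z\eta_z,\ 0<\eta_y-\eta_x<1/n\}$. Laplace's method on each slice of the slab gives
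\begin{equation}\label{eq:rate}
q(x,y)=n^{-1}e^{-\nu(I_{xy}(s/n)+o(1))}\qquad\text{as }n,\nu\to\infty,
\end{equation}
uniformly in $s$. By~\eqref{eq:mult}, this also holds for the multinomial model, uniformly over polls whose shares are bounded away from zero.

\section{Complete Proofs of the Propositions}

\begin{proof}[of Proposition~\ref{prop:regular}]
Conditions (i) and (ii) hold whenever $z_x=\zeta(s_x)$ for a positive decreasing function $\zeta$. Indeed, the transfers in (ii) never lower the last score and never raise the second.

\smallskip\noindent\emph{Logit.}
Take $z_x=\lambda^{-s_x}$. The formulas above give
\begin{gather*}
r_{ac}=\frac{(\lambda-1)w_aw_c}{Z_bZ_{ab}},\qquad r_{cb}=\frac{(\lambda-1)w_bw_c}{Z_aZ_{ab}},\\
r_{ab}=\frac{\lambda w_a}{Z_a}-\frac{w_a}{Z_b}-r_{ac}
=\frac{(\lambda-1)w_aw_b\big((\lambda+1)Z_{ab}+(\lambda-1)w_c\big)}{Z_aZ_bZ_{ab}}.
\end{gather*}
After multiplication by a common factor, the three ratios in (iii) are
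\[
\frac{(\lambda+1)Z_{ab}+(\lambda-1)w_c}{2Z},\qquad
\frac{Z_a}{Z}\lambda^{s_b-t_b},\qquad \frac{Z_b}{Z}\lambda^{s_a-t_a}.
\]
Each lies in $[1,\lambda^2]$.

\smallskip\noindent\emph{Gaussian.}
For a pair $\{x,y\}$ with third candidate $z$, the variables
\[
U=(S_x-S_y)/\sqrt2,\qquad T=(S_x+S_y-2S_z)/\sqrt6
\]
are independent normals of variance $\sigma^2$. Their means are within $O(1)$ of $\bar U=(s_x-s_y)/\sqrt2$ and $\bar T=(n-3s_z)/\sqrt6$. The corresponding event of Example~\ref{ex:three} requires $U$ to lie in an interval within $O(1)$ of zero, and $T$ to exceed a threshold of size $O(1)$. The interval has length $l=\sqrt2$ for $r_{ab}$, and $l=1/\sqrt2$ for $r_{ac}$ and $r_{cb}$.

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function. Their logarithmic derivatives at $r$ are $O(1+|r|)$, so the event has probability
\[
\frac l\sigma\,\varphi(\bar U/\sigma)\,\Phi(\bar T/\sigma)\,\exp\big(O(1/\sigma+n/\sigma^2)\big).
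\]
The product $\varphi(\bar U/\sigma)\varphi(\bar T/\sigma)$ is the same for all three pairs, because $\bar U^2+\bar T^2$ is. We can therefore take $\zeta(r)=(\Phi/\varphi)\big((n-3r)/(\sqrt6\sigma)\big)$, which decreases because $\Phi/\varphi$ increases.

\smallskip\noindent\emph{Multinomial.}
The face where $a$ and $b$ tie for first consists of the points $\eta=(\frac13+r,\frac13+r,\frac13-2r)$ with $0\le r\le\frac16$. On it,
\[
\sum_x\eta_x\ln\tau_x=\tfrac13\ln(\tau_a\tau_b\tau_c)+r\ln y_c,
\qquad\text{where } y_x=\frac{\tau_a\tau_b\tau_c}{\tau_x^3}.
\]
Up to a factor common to the three pairs, $e^{-(n-1)I_{ab}}$ thus equals $\chi(y_c)$ for a positive nondecreasing function $\chi$. Take $z_x=\chi(y_x)$. Then (i) is clear, and (iii) follows from~\eqref{eq:mult}. For (ii), let $\tau_1\ge\tau_2\ge\tau_3$. Each permitted transfer lowers $y_3=\tau_1\tau_2/\tau_3^2$ and raises $y_2=\tau_1\tau_3/\tau_2^2$. So $R=\chi(y_3)/\chi(y_2)$ does not increase.\qed
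\end{proof}

\begin{proof}[of Proposition~\ref{prop:graded}]
For large $n$, all reference pivot probabilities are positive. Passing to $\PP^K(P)$ divides them by at most $K$, and multiplies each ratio $V_y/q_x$ by at most $K$. In particular the credal sets are positive.

Let $L=n/(10m)$. We claim that for each fixed $g\in[-\frac15,\frac15]$,
\begin{equation}\label{eq:Gamma}
\omega(gn)\le K\,e^{\nu(\Gamma(g)+o(1))}\qquad\text{as }n,\nu\to\infty,
\end{equation}
where $\Gamma(g)<0$ for $g<0$, $\Gamma(0)=0$, and $\Gamma(g)\to0$ as $g\downarrow0$.

In the logit model, $Z\le Z_x\le\lambda Z$ and $w_z\le\lambda w_\ell$ for every $z$. So~\eqref{eq:logit} gives $\omega(g)\le2mK\lambda^{g+3}$, and we can take $\Gamma(g)=g$.

For the other two models, put
\[
J_y(\tau)=\min\{H(\eta,\tau):\ \eta_y=\textstyle\max_z\eta_z\}.
\]
This is continuous on the compact set $\mathcal T$ of share vectors with all coordinates at least $1/(10m)$. Up to a term independent of $\eta$, we have $H(\eta,\tau)=\sum_x\big(\psi(\eta_x)-\eta_x\psi'(\tau_x)\big)$, where $\psi(r)$ is $r^2/2$ or $r\ln r$. We need two facts.

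First, if $\ell$ leads and $y\ne\ell$, then $I_{yz}\ge J_y=I_{y\ell}$ for all $z\ne y$. The inequality is immediate. For the equality, move a minimiser of $J_y$ along the segment towards $\tau$ until $y$ ties for first with some $z$. By convexity this does not increase $H$. Exchanging the coordinates $z$ and $\ell$ does not increase it either, since $\tau_\ell\ge\tau_z$.

Second, $\tau_x>\tau_y$ implies $J_x<J_y$. Take a minimiser $\eta$ of $J_y$. If $\eta_x<\eta_y$, exchange these two coordinates. If $\eta_x=\eta_y$, shift a little mass from $y$ to $x$; the derivative of $H$ in this direction is $\psi'(\tau_y)-\psi'(\tau_x)<0$. In both cases $x$ becomes first and $H$ strictly decreases. By symmetry, $\tau_x=\tau_y$ implies $J_x=J_y$.

By the first fact and~\eqref{eq:rate}, the bound~\eqref{eq:Gamma} holds with
\[
\Gamma(g)=\max\{J_x(\tau)-J_y(\tau):\ \tau\in\mathcal T,\ x,y\in M,\ \tau_y-\tau_x\le g\}.
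\]
The second fact and compactness give the claimed properties of $\Gamma$.

Now choose a rational $\delta\in(0,\frac1{100}]$ with $2\Gamma(3\delta)+\Gamma(-\frac15)<0$. Put $d=\delta n$ and $F=(\frac9{10}-10\delta)n/4$, so that $F\ge n/5\ge2d$ and $n=mL+4F+10d$. These numbers are integers when $n$ is a multiple of a suitable $n_0$. By~\eqref{eq:Gamma},
\begin{align*}
\omega(0)\,\omega(-d)&\le K^2e^{\nu(\Gamma(-\delta)+o(1))},\\
\omega(3d)^2\,\omega(-F)&\le K^3e^{\nu(2\Gamma(3\delta)+\Gamma(-1/5)+o(1))}.
\end{align*}
Both bounds tend to zero when $K\le e^{c\nu}$ for a small enough $c>0$. Taking $n_0$ and $\nu_0$ large gives~\eqref{eq:graded}.\qed
\end{proof}

\end{document}
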